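# Worst-Case Hankel Nuclear Norm Recovery at Linear Sparsity is Impossible with $N^{1-o(1)}$ Missing Samples: a Hilbert Cube Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a superposition of $R$ complex exponentials from $2N-1$ consecutive samples, $m\ge1$ of which are missing, by minimizing the nuclear norm of an $N\times N$ Hankel matrix. Xu, Yi, Dasgupta, Cai, Jacob and Cho gave a separation-free worst-case guarantee which allows at best $R<N/(2m)$. We study how far the best placement of the missing samples can improve it.

Put $\varepsilon=\log(4N/m)/\log(4N)$. We prove that, for **every** placement, recovery fails for some sum of at most $CN\varepsilon^{1/5}$ undamped sinusoids with orthogonal atoms. Conversely, if at least a fixed fraction of the samples is kept, some placement recovers all sums of fewer than $cN\varepsilon/\log(2/\varepsilon)$ exponentials. Thus worst-case recovery with $R$ proportional to $N$ is achievable if and only if $m\le N^{1-\Omega(1)}$.

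As a byproduct, we show that for large $n$, every normalized row submatrix of the $n\times n$ discrete Fourier matrix with restricted isometry constant at most $1/2$ at order $k$ has $\Omega(k\log n)$ rows, provided $2\le k\le n/(\log n)^{3\log\log\log n}$. In this range, this answers a question of Bandeira, Lewis and Mixon.

## 1 Introduction

Signals in spectroscopy, imaging and array processing are often modeled as

$$x_j=\sum_{k=1}^R c_kz_k^j,\qquad j=0,1,\dots,2N-2, \tag{1}$$

with unknown $c_k,z_k\in\mathbb C$. The $N\times N$ Hankel matrix of such a signal has rank at most $R$. Missing samples can therefore be estimated by minimizing the nuclear norm of that matrix.

Xu et al. [1, Theorem 1] proved that this method recovers every signal (1), however close the $z_k$ are, when

$$R<\frac{w_{\min}}{2m}. \tag{2}$$

Here $m$ is the number of missing samples, and $w_{\min}\le N$ is the length of the shortest missing anti-diagonal. They showed that (2) is tight when only the central sample is missing. For larger $m$ the guarantee weakens quickly, and it allows $R$ proportional to $N$ only when $m$ is bounded.

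An experimenter can usually choose which samples to skip. So one may ask: how large can $R$ be for the best choice? In particular, can one skip a fixed percentage of the samples and still recover every sum of $cN$ exponentials?

We show that no choice achieves this. Define

$$\varepsilon=\frac{\log(4N/m)}{\log(4N)}\in(0,1],\qquad \gamma_1=\log_2\frac{\pi}{e}=0.2088\ldots \tag{3}$$

Our main result says that for every sampling pattern and every $0<\gamma<\gamma_1$, the method fails on some sum of at most $C_\gamma N\varepsilon^\gamma$ sinusoids. When a fixed fraction of the samples is missing, this number is $O(N/(\log N)^\gamma)$. The sinusoids are undamped and their atoms are orthogonal.

We also show that, when a fixed fraction of the samples is kept, a suitable pattern improves (2) to order $N\varepsilon/\log(2/\varepsilon)$. The two bounds determine exactly when linear sparsity is achievable. They do not determine the optimal power of $\varepsilon$, which lies between $\gamma_1$ and $1$.

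As a byproduct, the same construction gives lower bounds on the number of rows of every partial Fourier matrix with the restricted isometry property.

### 1.1 Comparisons with related works on Hankel matrix recovery and Fourier sampling

Chen and Chi [9] proved recovery of a fixed incoherent signal from random samples. Cai et al. [7], and recently Wu et al. [20], gave separation-free guarantees for Gaussian measurements. Usevich and Comon [19] analyzed the pattern in which a final segment is missing. We know of no earlier bound of order $o(N)$ for Hankel matrix recovery that covers all patterns with a fixed fraction missing.

The closest result concerns the Walsh system. An argument of Bourgain and Rodríguez-Piazza, presented in [12, Appendix], finds a coset of size of order $\log n$ in every dense set of $n$ Walsh functions. That argument uses the many subgroups of $\mathbb F_2^r$, which have no counterpart in the integers. Bandeira, Lewis and Mixon [2] obtained lower bounds of order $k\log n$ for random Fourier rows. They noted that this bound holds for every choice of Hadamard rows, and left the case of arbitrary Fourier rows open. The bound of order $k\log(n/k)$ for general matrices [10] gives $k\log n$ only for $k\le n^{1-\Omega(1)}$.

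Candès, Romberg and Tao [8] observed that a long arithmetic progression of missing samples defeats basis pursuit. With Szemerédi's theorem, this excludes linear sparsity for basis pursuit when a fixed fraction is missing. The quantitative forms known to us give much less than a power of $\log N$. Moreover, a set of size $N^{1-o(1)}$ need not contain even a three-term progression [3].

We use Hilbert cubes in place of progressions, through a variant of Szemerédi's cube lemma [17]. The idea that cubes obstruct the equivalence of $L^p$ norms is classical; see Fournier and Pigno [11] and Hare [13]. A large ratio of norms does not by itself make recovery fail. We show that most of the $L^1$ mass of a suitable cube polynomial lies on a small set, and then construct an actual sum of sinusoids on which the Hankel program fails.

Our converse rests on a selection lemma of the type due to Bourgain [4] and Talagrand [18]; see also [12, 5], and [6] for applications to on-grid imputation. We claim no novelty for that lemma.

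### 1.2 Organization of this paper

Section 2 states the problem. Section 3 proves the limit for all sampling patterns, and Section 4 proves the converse. Section 5 treats partial Fourier matrices. Section 6 lists open questions. Three lemmas are proved in the Appendix.

### 1.3 Notations

We write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\theta)=e^{2\pi\imath\theta}$. Integrals and $L^p$ norms of functions on $\mathbb T$ use the uniform probability measure. For a vector $h$ we put $\hat h(\theta)=\sum_jh_j\chi(-j\theta)$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

## 2 Problem statement

Let $N\ge2$ and $H(x)=(x_{a+b})_{0\le a,b<N}$. The sample $x_j$ occurs $w_j=\min\{j+1,\,2N-1-j\}$ times in $H(x)$. We observe $x$ on $\mathcal M\subset\{0,\dots,2N-2\}$. The complement $\mathcal U$ has $m\ge1$ elements, and $w_{\min}=\min_{j\in\mathcal U}w_j$. The recovery program is

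$$\min_y\|H(y)\|_*\quad\text{subject to}\quad y_{\mathcal M}=x_{\mathcal M}. \tag{4}$$

We say that $x$ is *recovered* if it is the unique minimizer. Let $R_{\rm fail}(\mathcal M)$ be the least $R$ for which some signal (1) is not recovered. We study

$$R_{\rm opt}(N,m)=\max_{|\mathcal M|=2N-1-m}R_{\rm fail}(\mathcal M).$$

We use two known facts.

**Fact 1** ([16]; [1, Lemma 1]). Suppose that for every nonzero $h$ supported on $\mathcal U$, the $R$ largest singular values of $H(h)$ sum to less than $\frac12\|H(h)\|_*$. Then every $x$ with $\operatorname{rank}H(x)\le R$ is recovered.

**Fact 2** (from the subdifferential formula [1, Lemma 7]). If $X=U\Sigma V^*$ is a compact singular value decomposition, then the right derivative of $s\mapsto\|X+sQ\|_*$ at $0$ is

$$\operatorname{Re}\operatorname{Tr}(U^*QV)+\|(I-UU^*)Q(I-VV^*)\|_*.$$

Violating the condition in Fact 1 is not enough to prove failure, since the unrecovered low-rank matrix might not be Hankel. We therefore work with Fact 2.

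## 3 Worst-case performance limits for every sampling pattern

**Theorem 1.** *Let $0<\gamma<\gamma_1$. For every $N\ge2$ and every $\mathcal M$ with $m\ge1$ missing samples, there are a set $\mathcal E\subset\{0,\dots,N-1\}$ with*

$$|\mathcal E|\le C_\gamma N\varepsilon^\gamma$$

*and unimodular numbers $s_k$, such that for all magnitudes $r_k>0$ the signal*

$$x_j=\sum_{k\in\mathcal E}r_ks_k\,\chi(jk/N) \tag{5}$$

*is not a minimizer of (4).*

**Proof.** We first state a criterion for failure. Let $u_k=N^{-1/2}(\chi(ak/N))_{0\le a<N}$. These vectors form an orthonormal basis. Given $\mathcal E$ and a vector $h$ supported on $\mathcal U$, put

$$P=\sum_{k\in\mathcal E}u_ku_k^*,\qquad \xi_k=u_k^*H(h)\bar u_k.$$

The signal (5) has $H(x)=N\sum_{k\in\mathcal E}r_ks_ku_ku_k^T$. Its left singular vectors are $s_ku_k$ and its right singular vectors are $\bar u_k$. Choose $s_k$ so that $\bar s_k\xi_k=-|\xi_k|$. By Fact 2, the feasible direction $h$ strictly decreases the objective if

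$$\sum_{k\in\mathcal E}|\xi_k|>\|(I-P)H(h)(I-P)^T\|_*. \tag{6}$$

We construct $h$ and $\mathcal E$ with three lemmas. The first finds a short cube with rapidly growing generators in any large set. It is proved in Appendix 7.1.

**Lemma 1.** *Let $\mathcal T\subset\{0,\dots,N-1\}$ have at least $\delta N$ elements, where $0<\delta\le1$. Let $K\ge2$ and $d\ge1$ be integers with $Z:=(4K/\delta)^{2^d}\le N$. Then there are positive integers $a_1,\dots,a_d$ such that each $a_{i+1}/a_i$ is an integer at least $K$, $\sum_ia_i\le Z$, and*

$$\Big\{b+\sum_{i\in I}a_i:\ I\subset\{1,\dots,d\}\Big\}\subset\mathcal T \tag{7}$$

*for at least $N/Z$ integers $b$.*

The $2^d$ points in (7) are distinct, since each generator exceeds the sum of the earlier ones. Their indicator vector $h$ satisfies $|\hat h(\theta)|=\prod_i|1+\chi(a_i\theta)|$.

We say that a function $F\ge0$ on $\mathbb T$ with mean $\mu>0$ is *concentrated above $t$* if

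$$\int_{\{F\le4t\}}F\le\frac{\mu}{4}.$$

The second lemma is proved in Appendix 7.2. Its case $p=2$ is used in Section 5.

**Lemma 2.** *Put $\gamma_2=\log_2(e/2)=0.4426\ldots$. Let $p\in\{1,2\}$ and $0<\gamma<\gamma_p$. There is an integer $K=K(p,\gamma)\ge2$ with the following property. If $a_1,\dots,a_d$ are positive integers and each $a_{i+1}/a_i$ is an integer at least $K$, then*

$$F(\theta)=\prod_{i=1}^d|1+\chi(a_i\theta)|^p$$

*has mean $\mu\ge1$ and is concentrated above some $t\ge c_{p,\gamma}2^{\gamma d}\mu$.*

The third lemma converts concentration into failure of (4). It is proved in Section 3.1.

**Lemma 3.** *Let $h\ne0$ be supported on $\{L-1-D,\dots,L-1\}$, where $1\le D<L\le N$. Put $F=|\hat h|$, $\mu=\int F$ and $\Delta=2\pi D\|h\|_1$. Suppose that $F$ is concentrated above some $t\ge\mu$, and that $L\mu\ge20\Delta$. Then the set*

$$\mathcal E=\{0\le k<N:\ F(k/N)>t\}$$

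*has at most $2N\mu/t$ elements and satisfies (6).*

Take $K$ from Lemma 2 with $p=1$. Suppose first that $\varepsilon\le\varepsilon_0$, for a sufficiently small $\varepsilon_0=\varepsilon_0(\gamma)\le1/2$. Since $\varepsilon\ge\log2/\log(4N)$, this also forces $N$ to be large.

The reversal $j\mapsto2N-2-j$ preserves the objective and the form (5). So we may assume that at least $m/2$ missing indices lie in $\{0,\dots,N-1\}$. Let $\mathcal T$ consist of those among them with $j+1>m/4$. Then

$$|\mathcal T|\ge\delta N,\qquad\text{where }\delta=\frac m{4N}=(4N)^{-\varepsilon}<\frac12.$$

Let $d$ be the largest integer with $(4K/\delta)^{2^d}\le N^{1/8}$. Because $\log(4K/\delta)\le C_\gamma\varepsilon\log N$, we have $2^d\ge c_\gamma/\varepsilon$. In particular $d$ is large.

Let $h$ be the indicator of a cube (7) in $\mathcal T$. Put $D=\sum_ia_i$ and $L=b+D+1\le N$. Both $D$ and $\|h\|_1=2^d$ are at most $N^{1/8}$, so

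$$\Delta\le2\pi N^{1/4},\qquad L>m/4\ge\tfrac12N^{1/2}.$$

Lemma 2 gives $\mu\ge1$ and $t/\mu\ge c_\gamma\varepsilon^{-\gamma}$. For small $\varepsilon_0$ the hypotheses of Lemma 3 therefore hold. It gives (6) with $|\mathcal E|\le C_\gamma N\varepsilon^\gamma$.

If $\varepsilon>\varepsilon_0$, take $\mathcal E=\{0,\dots,N-1\}$ and let $h$ be the indicator of one missing index $j$. Then $P=I$ and $|\xi_k|=w_j/N$, so (6) holds. The size bound holds once $C_\gamma\ge\varepsilon_0^{-\gamma}$. ∎

### 3.1 From concentration to failure: proof of Lemma 3

We begin with a discretization estimate. Let $F$ be any $\Delta$-Lipschitz function with mean $\mu$ that is concentrated above $t$. For every integer $q\ge1$, with sums over $0\le l<q$,

$$\sum_lF(l/q)\le q\mu+\Delta,\qquad
\sum_{F(l/q)\le2t}F(l/q)\le\frac{q\mu}4+\Delta,\qquad
\sum_{F(l/q)>2t}F(l/q)\ge\frac{3q\mu}4-2\Delta. \tag{8}$$

Indeed, $|\sum_lG(l/q)-q\int G|\le\Delta$ for every $\Delta$-Lipschitz $G$. Apply this to $F$ and to $G=\min\{F,(4t-F)_+\}$. The latter is nonnegative, equals $F$ where $F\le2t$, and has integral at most $\mu/4$. This gives the first two bounds, and subtraction gives the third.

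The function $F=|\hat h|$ is $\Delta$-Lipschitz, as one sees after factoring $\chi(-(L-1)\theta)$ out of $\hat h$. Hence

$$|\mathcal E|\le(N\mu+\Delta)/t\le2N\mu/t.$$

*The left side of (6).* Since $h$ is supported on indices at most $N-1$,

$$\xi_k=\frac1N\sum_j(j+1)h_j\chi(-jk/N).$$

On that support $|j+1-L|\le D$. Thus $|\xi_k|\ge(LF(k/N)-\Delta)/N$. By (8) with $q=N$,

$$\sum_{k\in\mathcal E}|\xi_k|\ge\frac34L\mu-3\Delta\ge0.6\,L\mu. \tag{9}$$

*The right side of (6).* For $0\le l<L$, let $v_l\in\mathbb C^N$ be the unit vector with entries $L^{-1/2}\chi(al/L)$ for $a<L$ and zero for $a\ge L$. Put

$$B=\sum_{l=0}^{L-1}\hat h(l/L)\,v_lv_l^T.$$

By Fourier inversion, $B_{ab}=h_{(a+b)\bmod L}$ for $a,b<L$, and the other entries of $B$ vanish. So $B$ differs from $H(h)$ only where $a,b<L$ and $a+b=L+j$ with $h_j\ne0$. For each such $j$ there are $L-1-j\le D$ entries. Therefore $\|H(h)-B\|_*\le D\|h\|_1\le\Delta$, and

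$$\|(I-P)H(h)(I-P)^T\|_*\le\Delta+\sum_lF(l/L)\,\|(I-P)v_l\|_2^2. \tag{10}$$

Suppose that $F(l/L)>2t$ and $k\notin\mathcal E$. By the Lipschitz bound, the wrap-around distance $\rho_k$ from $k/N$ to $l/L$ exceeds $\tau:=\mu/\Delta$. Note that $\tau\ge20/L\ge1/N$. Summing a geometric series gives $|u_k^*v_l|^2\le1/(4NL\rho_k^2)$. On each side of $l/L$ the grid points are $1/N$ apart, so

$$\|(I-P)v_l\|_2^2=\sum_{k\notin\mathcal E}|u_k^*v_l|^2
\le\frac{2}{4NL}\Big(\frac1{\tau^2}+\frac N\tau\Big)\le\frac1{L\tau}\le\frac1{20}.$$

For the other $l$ we use $\|(I-P)v_l\|_2\le1$. By (8) with $q=L$, the right side of (10) is at most

$$\Delta+\Big(\frac{L\mu}4+\Delta\Big)+\frac{L\mu+\Delta}{20}<0.41\,L\mu.$$

Together with (9), this proves (6). ∎

## 4 Worst-case performance guarantees for the best sampling pattern

We now show that a power of $\varepsilon$ is also achievable.

**Theorem 2.** *Let $0<\beta\le1/2$, $N\ge2$ and $1\le m\le(1-\beta)(2N-1)$. There is a pattern with $m$ missing samples for which (4) recovers every signal (1), with no separation condition, whenever*

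$$R<c_\beta\,\frac{N\varepsilon}{\log(2/\varepsilon)}.$$

**Proof.** We use the following version of the selection theorems in [18, 12, 5]. Appendix 7.3 gives a proof, since we need the dependence on the density.

**Lemma 4.** *Let $\mathcal W$ be a set of $n\ge2$ integers, let $1\le m<n$, and put $A=\log(2n)/\log(n/m)$. There is an $m$-element set $\mathcal U\subset\mathcal W$ such that every $g(\theta)=\sum_{j\in\mathcal U}g_j\chi(j\theta)$ satisfies*

$$\|g\|_2^2\le CA\log(2A)\,\|g\|_1^2.$$

Take $\mathcal W=\{j:w_j\ge\beta N/2\}$. This interval omits fewer than $\beta N$ indices, so its size satisfies

$$n\ge(1-2\beta/3)(2N-1)\ge N.$$

Thus $\log(n/m)\ge c_\beta$ and $\log(4N/m)\le\log4+\log(n/m)$. It follows that $A\le C_\beta/\varepsilon$. Let $\mathcal U$ be the set given by Lemma 4.

For $h$ supported on $\mathcal U$, put $\phi(\theta)=(\chi(a\theta))_{0\le a<N}$ and

$$g(\theta)=\phi(\theta)^TH(h)\phi(\theta)=\sum_jw_jh_j\chi(j\theta).$$

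For unit vectors $u,v$, the Cauchy–Schwarz inequality and Parseval's identity give $\int|\phi^Tu|\,|v^*\phi|\le1$. Applying this to a singular value decomposition yields

$$\|g\|_1\le\|H(h)\|_*. \tag{11}$$

Consequently

$$\|H(h)\|_F^2=\sum_jw_j|h_j|^2\le\frac{\|g\|_2^2}{w_{\min}}
\le\frac{C_\beta\log(2/\varepsilon)}{N\varepsilon}\,\|H(h)\|_*^2. \tag{12}$$

The $R$ largest singular values sum to at most $\sqrt R\,\|H(h)\|_F$. Fact 1 completes the proof. ∎

### 4.1 The threshold for linear sparsity

Under the assumptions of Theorem 2, we have shown for every $0<\gamma<\gamma_1$ that

$$c_\beta\frac{\varepsilon}{\log(2/\varepsilon)}\le\frac{R_{\rm opt}(N,m)}N\le C_\gamma\varepsilon^\gamma.$$

The upper bound holds for all $m\ge1$.

**Corollary 1.** *For any sequence with $1\le m_N\le2N-1$,*

$$\liminf_{N\to\infty}\frac{R_{\rm opt}(N,m_N)}N>0
\quad\Longleftrightarrow\quad
\limsup_{N\to\infty}\frac{\log m_N}{\log N}<1.$$

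**Proof.** If the right side holds, then $\varepsilon$ is bounded away from zero, and Theorem 2 applies with $\beta=1/2$ for large $N$. Otherwise $\varepsilon\to0$ along a subsequence, and Theorem 1 applies. ∎

**Remark.** The limit is caused by sampling. Under the assumptions of Theorem 2, the same objective recovers all signals with $R<c_\beta N$ from $2N-1-m$ suitable linear measurements.

To see this, note that (11) also holds for the average over the grid $\{l/n\}$, since $n\ge N$. The map $h\mapsto(g(l/n))_l$ is a bijection from $\mathbb C^{\mathcal W}$ onto $\mathbb C^n$, and the grid average of $|g|^2$ equals $\|g\|_2^2$. Since $m/n$ is bounded away from $1$, Kashin's theorem [14] gives an $m$-dimensional subspace of $\mathbb C^n$ on which $\sqrt n\|y\|_2\le C_\beta\|y\|_1$. Choose measurements whose kernel is its preimage. The calculation in (12) then gives $\|H(h)\|_F^2\le C_\beta\|H(h)\|_*^2/N$ on that kernel, and Fact 1 holds for any kernel.

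## 5 A lower bound for every partial Fourier matrix

Let $\Omega\subset\{0,\dots,n-1\}$ have $M\ge1$ elements, and let

$$\Phi=M^{-1/2}\big(\chi(jl/n)\big)_{j\in\Omega,\ 0\le l<n}.$$

We say that $\Phi$ has the *restricted isometry property of order $k$* if

$$\tfrac12\|y\|_2^2\le\|\Phi y\|_2^2\le\tfrac32\|y\|_2^2$$

for all $k$-sparse $y$. In this section we look for cubes among the observed indices. We assume nothing about the factorization of $n$ or about how $\Omega$ was chosen.

**Theorem 3.** *Suppose that $\Phi$ has the restricted isometry property of order $k\ge2$.*

*(a) If $n$ is sufficiently large and $k\le n/(\log n)^{3\log\log\log n}$, then $M\ge ck\log n$.*

*(b) Let $0<\gamma<\gamma_2$. If $n\ge n_0(\gamma)$ and $M\le n/3$, then $M\ge c_\gamma k(\log n)^\gamma$.*

**Proof.** (a) Every matrix with $n$ columns and this property has at least $ck\log(n/k)$ rows [10, Chapter 10]. We may therefore assume that $Q:=n/k<n^{1/10}$. Any $k$ columns are linearly independent, so $M\ge k$.

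Let $d$ be the largest integer with $(8Q)^{2^d}\le n^{1/4}$, and let $s=\lfloor\log Q/(2\log12)\rfloor$. For large $n$,

$$1\le d\le\log_2\log n,\qquad 2^d>\frac{\log n}{8\log(8Q)},\qquad s2^d\ge c\log n.$$

Since $2/\log2<3$, the hypothesis on $k$ gives $(12d)^d\le\sqrt Q$ for large $n$. Hence

$$12^s(12d)^d\le Q. \tag{13}$$

Apply Lemma 1 to $\Omega$ with $N=n$, $K=2$ and $\delta=1/Q$. It gives at least $n^{3/4}$ translates of one cube, of diameter at most $n^{1/4}$, inside $\Omega$. As $s\le\log n$, we can choose $s$ disjoint translates, with base points $b_1,\dots,b_s$. Their union $\mathcal S\subset\Omega$ has $s2^d$ elements.

Consider the $n$ points

$$(b_1l/n,\dots,b_sl/n,\ a_1l/n,\dots,a_dl/n)\in\mathbb T^{s+d},\qquad0\le l<n.$$

Divide each of the first $s$ coordinates into $12$ equal arcs, and each of the others into $12d$ equal arcs. By (13), one box contains the points of at least $k$ values of $l$. Subtract one of these values from $k$ of them, modulo $n$. We obtain $k$ residues $l$ for which $jl/n$ is within $\frac1{12}+\frac d{12d}=\frac16$ of an integer, for all $j\in\mathcal S$.

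Let $y$ be the indicator of these residues. Then $\operatorname{Re}(\Phi y)_j\ge k/(2\sqrt M)$ for $j\in\mathcal S$, so

$$\frac{s2^dk^2}{4M}\le\|\Phi y\|_2^2\le\frac32k.$$

This proves (a).

(b) By (a), we may assume that $Q=n/k\le(\log n)^{3\log\log\log n}$. Fix $\gamma'\in(\gamma,\gamma_2)$ and take $K=K(2,\gamma')$ from Lemma 2. Let $d$ be the largest integer with $(4KQ)^{2^d}\le n^{1/8}$. Then $2^{\gamma'd}\ge(\log n)^\gamma$ for large $n$.

Let $h$ be the indicator of a cube in $\Omega$ given by Lemma 1 with $\delta=1/Q$, and put $F=|\hat h|^2$. This function has mean $2^d$ and is $\Delta$-Lipschitz with $\Delta=4\pi n^{3/8}$. By Lemma 2, it is concentrated above some $t\ge c_\gamma2^d(\log n)^\gamma$.

For every set $\mathcal E$ of at most $k$ columns, the upper isometry bound gives

$$\sum_{l\in\mathcal E}F(l/n)=M\|\Phi_{\mathcal E}^*h_\Omega\|_2^2\le\frac32M2^d\le\frac12n2^d. \tag{14}$$

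By (8), the sum of $F(l/n)$ over the indices with $F(l/n)>t$ is at least $\frac34n2^d-2\Delta$. This exceeds $\frac12n2^d$, so there are more than $k$ such indices. Applying (14) to $k$ of them gives $kt\le\frac32M2^d$, which proves (b). ∎

## 6 Conclusions and future works

The guarantee (2) can be improved to linear sparsity, by a suitable choice of samples, exactly when $m\le N^{1-\Omega(1)}$. Beyond that point every pattern fails on a sum of $o(N)$ sinusoids with orthogonal atoms. These failures use specially chosen frequencies and phases, so they are consistent with the good average-case behavior reported in [1].

Two questions remain open. The first is the optimal power of $\varepsilon$ in $R_{\rm opt}(N,m)/N$. The second is whether $M\ge ck\log n$ holds in the remaining range of Theorem 3 when $M\le n/3$.

## 7 Appendix

### 7.1 Proof of Lemma 1

Put $\mathcal T_0=\mathcal T$, $a_0=1$ and $\delta_i=4(\delta/4)^{2^i}$. We construct $a_i$ and $\mathcal T_i=\mathcal T_{i-1}\cap(\mathcal T_{i-1}-a_i)$ so that

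$$|\mathcal T_i|\ge\delta_iN,\qquad a_i\le(4K/\delta)^{2^i-1}.$$

These bounds hold for $i=0$. Suppose that they hold for some $i<d$.

Let $T=|\mathcal T_i|$ and $J=\lceil4/\delta_i\rceil$, and consider the translates $\mathcal T_i+\ell Ka_i$ for $0\le\ell<J$. The largest shift is at most

$$(4/\delta)^{2^i}Ka_i\le(4K/\delta)^{2^{i+1}-1}\le N.$$

So all the translates lie in $\{0,\dots,2N-1\}$. By the Cauchy–Schwarz inequality, the sizes of their intersections, summed over all ordered pairs, total at least $J^2T^2/(2N)$. The diagonal pairs contribute $JT\le J^2T^2/(4N)$, because $JT\ge4N$.

Hence some pair $\ell\ne\ell'$ has an intersection of size at least $T^2/(4N)\ge\delta_{i+1}N$. Taking $a_{i+1}=|\ell-\ell'|Ka_i$ completes the induction.

Every $b\in\mathcal T_d$ satisfies (7). Finally, $|\mathcal T_d|\ge\delta_dN\ge N/Z$ and $\sum_{i=1}^da_i\le2a_d\le Z$. ∎

### 7.2 Proof of Lemma 2

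Put $\varphi(\theta)=|1+\chi(\theta)|^p$ and $\mu_r=\int\varphi^r$ for $0<r\le1$. The total variation of $\varphi^r$ on $\mathbb T$ is at most $8$. Thus, for every $\theta$ and every integer $q\ge K$,

$$\Big|\frac1q\sum_{i=0}^{q-1}\varphi^r(\theta+i/q)-\mu_r\Big|\le\frac8K.$$

For $G\ge0$ on $\mathbb T$, the function $G(q\theta)$ is invariant under shifts by $1/q$. It follows that $\int\varphi^r(\theta)G(q\theta)\,d\theta$ lies between $(\mu_r-8/K)\int G$ and $(\mu_r+8/K)\int G$.

Change variables from $a_1\theta$ to $\theta$, apply this bound with $q=a_2/a_1$, and repeat. For $0<s<1$ and $K\ge8$ we obtain

$$\alpha_-^d\le\mu\le\alpha_+^d,\qquad\int F^{1-s}\le\nu^d,$$

where $\alpha_\pm=\mu_1\pm8/K$ and $\nu=\mu_{1-s}+8/K$.

We next compute two integrals.

- For $p=1$, we have $\mu_1=4/\pi$. The identity $\int_0^{\pi/2}\cos u\log\cos u\,du=\log2-1$ gives $\int\varphi\log\varphi=(4/\pi)\log(4/e)$.
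- For $p=2$, we have $\varphi=2+2\cos2\pi\theta$ and $\mu_1=2$. The Fourier series $\log\varphi=2\sum_{j\ge1}(-1)^{j-1}j^{-1}\cos2\pi j\theta$ gives $\int\varphi\log\varphi=2$.

In both cases $\mu_1>1$, and

$$\lim_{s\downarrow0}\frac1{\mu_1}\Big(\frac{\mu_1}{\mu_{1-s}}\Big)^{1/s}
=\frac1{\mu_1}\exp\Big(\frac{\int\varphi\log\varphi}{\mu_1}\Big)=2^{\gamma_p}.$$

We can therefore fix $s$ small, and then $K$ large, so that $\alpha_-\ge1$ and $(\alpha_-/\nu)^{1/s}\ge2^\gamma\alpha_+$. Define $t$ by $(4t)^s=\frac14(\alpha_-/\nu)^d$. Then $\mu\ge1$ and

$$\int_{\{F\le4t\}}F\le(4t)^s\int F^{1-s}\le\frac{\alpha_-^d}4\le\frac\mu4,
\qquad t\ge4^{-1-1/s}\,2^{\gamma d}\mu.\qquad∎$$

### 7.3 Proof of Lemma 4

We use an entropy and compression argument in the spirit of Lee [15] and of Burstein, Iosevich and Krause [5].

*Encoding the large coefficients.* Let $g=\sum_{j\in\mathcal W}g_j\chi(j\theta)$ have $\|g\|_1=1$, and put $\lambda=\|g\|_2\ge1$. Let $\mathbb E$ denote the uniform average over $(\theta,\zeta)\in\mathbb T\times\{\pm1,\pm\imath\}$. Define

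$$p(\theta,\zeta)=2\big(\operatorname{Re}\bar\zeta g(\theta)\big)_++\alpha.$$

The first term has mean at most $1/\sqrt2$, so we can choose $\alpha\in(0,1]$ to make $p$ a probability density. For a density $q$, write $\kappa_q(j)=\mathbb E[q\,\zeta\chi(-j\theta)]$. Then $\kappa_p(j)=g_j/2$. By Jensen's inequality,

$$\mathbb E[p\log p]\le\log\mathbb Ep^2\le2\log(3\lambda).$$

Use the $4n$ test functions $\psi=\operatorname{Re}(\omega\zeta\chi(-j\theta))$, where $j\in\mathcal W$ and $\omega\in\{\pm1,\pm\imath\}$. Start from $q=1$ and run stages $r=1,2,\dots$. In stage $r$ put $\tau=2^{-r}$. While some test satisfies $\mathbb E[(p-q)\psi]>\tau$, replace $q$ by $qe^{\tau\psi}/\mathbb E[qe^{\tau\psi}]$.

Hoeffding's lemma gives $\log\mathbb E[qe^{\tau\psi}]\le\tau\mathbb E[q\psi]+\tau^2/2$. So each update lowers the nonnegative quantity $\mathbb E[p\log(p/q)]$ by at least $\tau^2/2$. If stage $r$ makes $J_r$ updates, then

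$$\sum_{r\ge1}4^{-r}J_r\le4\log(3\lambda). \tag{15}$$

At the end of stage $r$ we have $|\kappa_q(j)-g_j/2|\le\sqrt2\,2^{-r}$ for all $j\in\mathcal W$. Hence the set

$$\mathcal S_r=\{j\in\mathcal W:\ |\kappa_q(j)|>\tfrac32\,2^{-r}\}$$

contains only indices with $g_j\ne0$, and it contains every $j$ with $|g_j|\ge6\cdot2^{-r}$. For $g_j\ne0$, the first such $r$ satisfies $2^{-r}>|g_j|/12$, because $|g_j|\le1$. Therefore

$$\sum_{r\ge1}4^{-r}|\mathcal S_r|\ge\frac{\lambda^2}{144}. \tag{16}$$

Record the tests used, with a marker at the end of each stage. Through stage $r$ this gives a word of length $\ell_r=r+J_1+\dots+J_r$ over $4n+1$ letters. The word determines $\mathcal S_r$ without further reference to $g$. By (15),

$$\sum_{r\ge1}4^{-r}\ell_r\le\frac49+\frac{16}3\log(3\lambda)\le6\log(3\lambda). \tag{17}$$

*Choosing the set.* Let $\mathcal U$ be a uniformly random $m$-element subset of $\mathcal W$. A fixed set $\mathcal S$ with $|\mathcal S|\ge3A\ell$ lies in $\mathcal U$ with probability at most $(m/n)^{|\mathcal S|}\le(2n)^{-3\ell}$. Moreover,

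$$\sum_{\ell\ge1}(4n+1)^\ell(2n)^{-3\ell}<1.$$

We can thus fix $\mathcal U$ so that, for every $\ell$, each subset of $\mathcal U$ determined by a word of length $\ell$ has fewer than $3A\ell$ elements.

If $g$ has its coefficients supported on $\mathcal U$, then every $\mathcal S_r$ lies in $\mathcal U$. Now (16) and (17) give $\lambda^2\le2592\,A\log(3\lambda)$. Since $A\ge1$, this implies $\lambda^2\le CA\log(2A)$. ∎
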